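# Foregone Conclusions in the Indian Buffet Game: An Asymptotically Sharp Prior Threshold for Abandoning a Dish in Every State

Claude

*Autonomous unpublished manuscript*

***Abstract*—Customers in the Indian Buffet Game learn by averaging their one-step posteriors, and they receive signals only while somebody requests the dish. This rule has been claimed to always learn the quality distribution. In this paper, we determine how badly the claim can fail. We consider $N$ identical myopic customers without budget constraint, finitely many states and qualities, and signals that are independent or dependent only within groups of bounded size. For each large $G$, we construct a dish with $G$ good states that is bad with prior probability only $e^{-(1-o(1))G}$. Nevertheless, in every state it is abandoned forever with probability tending to one as $N\to\infty$. Bayesian updating and geometric averaging abandon it in a good state with probability at most $e^{-(1-o(1))G}$. In our example, every belief that causes abandonment has Kullback–Leibler divergence at least $(1-o(1))G$ from the prior. This margin is asymptotically optimal: for any dish with $G\ge2$ good states and margin at least $G+\log G$, learning succeeds in the most likely good state with probability tending to one. The proof uses an asymptotically sharp bound on how far the EM iteration for mixture weights can move from its starting point when the data follow one of the components.**

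## I. Introduction

Users who share a resource often learn its quality only by using it. A wireless channel that nobody accesses, for example, produces no measurements. A learning rule must therefore do more than converge when data keep arriving. It must also avoid passing through beliefs at which the users stop collecting data.

Jiang, Chen, Gao and Liu [1] introduced the Indian Buffet Game to study learning together with congestion. In each time slot, customers request dishes according to a common belief. Those who taste a dish update by Bayes' rule, and then all beliefs are averaged arithmetically. Theorem 5 of [1] asserts that the forecast of the dish quality converges to the true distribution whenever the true state has positive prior probability. When signals never stop, such guarantees go back to Epstein, Noor and Sandroni [2] and Jadbabaie *et al.* [3], and the asymptotic rates of arithmetic and geometric averaging are compared in [4]. However, the proof in [1] averages over the set of requesting customers, and this set can become empty.

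That myopic agents may give up a good action is classical [5]. Banihashem *et al.* [6] prove lower bounds on the probability of such failures for a wide range of behaviors, and later work treats structured problems [7] and agents who explore in episodes [8]. These failures are caused by unlucky samples. Moreover, a Bayesian belief is a martingale, so a Bayesian who is nearly sure that a dish is good is nearly sure never to conclude otherwise. In the words of Kadane, Schervish and Seidenfeld [9], such an agent cannot reason to a *foregone conclusion*.

We show that the customers of [1] can do so, on typical samples, with a correct model and a correct prior. We measure how favorable the prior is by its *margin*, the least Kullback–Leibler divergence from the prior of a belief at which nobody requests the dish. All results concern identical myopic customers without budget constraint, finite state and quality sets, and signals that are independent across groups of bounded size. The dish is fixed while the number $N$ of customers grows. Our contributions are the following.

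1. We prove that the mean dynamics of the belief stay within divergence $\Psi(\pi)=1/\pi-1+\log(1/\pi)$ of the prior, where $\pi$ is the prior probability of the true state.
2. We show that a margin above $\Psi(\pi)$ restores the conclusion of [1, Theorem 5], except with probability exponentially small in $N$. With $G\ge2$ good states, a margin of $G+\log G$ thus protects the most likely good state.
3. We construct dishes with $G$ good states and margin $(1-o(1))G$ that are abandoned in *every* state, except with probability exponentially small in $N$. Hence both bounds above are asymptotically sharp, including their leading constant.

With one request per slot, the rule is the Soft-Bayes update of Orseau, Lattimore and Legg [10] and a constant-step form of Newton's recursion. Martin and Ghosh [11] studied that recursion through its mean differential equation, and we use the same method. The mean dynamics are a damped EM iteration, whose monotonicity properties are due to Cover [12] and Csiszár and Tusnády [13]. Those properties control the forecast error and the weight of the true state. We need to control the weight that *unlikely false states* acquire along the way. To our knowledge, the bound in item 1 and the matching construction are new.

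Section II describes the model, and Section III relates the learning rule to its mean dynamics. Section IV proves the guarantee for large margins, and Section V gives the construction. Section VI contains a small example and a comparison with other rules. Section VII concludes.

## II. System Model

### A. Game Formulation

Without budget constraint, the game splits into one game per dish [1, Sec. III], so we consider a single dish. Its unknown state lies in a finite set $\Theta$, with a prior $p^{(0)}$ of full support. In state $\theta$, its quality has law $f(\cdot|\theta)$ on a finite set $Q\subset\mathbb R$. Each of $n$ customers who share a dish of quality $q$ receives $u(q,n)$, which increases in $q$ and decreases in $n$. A customer who abstains receives zero.

For a belief $p$, the forecast and the expected utility of a lone customer are
$$\lambda_p(s)=\sum_\theta p(\theta)f(s|\theta),\qquad U(p)=\sum_q\lambda_p(q)u(q,1).$$
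Let $\delta_\theta$ be the point mass at $\theta$. The state $\theta$ is *good* if $U(\delta_\theta)>0$ and *bad* otherwise. We write $B$ for the set of bad states and $\varepsilon=p^{(0)}(B)$. The true state is $\theta^*$, with $f^*=f(\cdot|\theta^*)$ and $\pi=p^{(0)}(\theta^*)$. Logarithms are natural.

### B. Time Slot Structure

In slot $t=0,1,\dots$, a number $k_t$ of the $N$ customers request the dish and observe qualities $s_1,\dots,s_{k_t}$. Their posteriors are averaged with the unchanged beliefs of the other customers. This gives the rule of [1]:
$$p^{(t+1)}(\theta)=p^{(t)}(\theta)\left[1+\frac1N\sum_{i=1}^{k_t}\left(\frac{f(s_i|\theta)}{\lambda_{p^{(t)}}(s_i)}-1\right)\right].\tag{1}$$
We use only two properties of the play.

- **(A1)** The number $k_t$ is determined by the past, and $k_t\ge1$ if and only if $U(p^{(t)})>0$.
- **(A2)** Given the past, each $s_i$ has law $f^*$, and the signals of the slot split into independent groups of size at most $\kappa$. The integer $\kappa$ does not depend on $N$.

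The equilibrium computed by Algorithm 1 of [1] satisfies (A1). If $U\le0$, no request has positive expected utility. If $U>0$, the last customer requests whenever nobody else has. Assumption (A2) covers independent signals, with $\kappa=1$. It also covers one common quality draw per slot when congestion limits the requests to $\kappa$, as it does for the utility $Rq/n-c$ simulated in [1].

**Definition 1.** Let $\mathcal A=\{p:U(p)\le0\}$. Slot $t$ is *active* if $p^{(t)}\notin\mathcal A$. The dish is *abandoned* at the first inactive slot, after which the belief never changes.

**Definition 2.** The *margin* of the dish is
$$D=\min_{p\in\mathcal A}\mathrm{KL}(p\,\|\,p^{(0)}),$$
with $D=\infty$ if $\mathcal A$ is empty.

The prior conditioned on $B$ lies in $\mathcal A$, so $\varepsilon\le e^{-D}$. Conversely, if $p(B)\ge m$ throughout $\mathcal A$, then the data processing inequality gives
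$$D\ge m\log(1/\varepsilon)-\log2.\tag{2}$$

Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the dish, on $\kappa$ and on other fixed parameters. They do not depend on $N$, or on how $k_t$ is chosen subject to (A1).

## III. Mean Dynamics of the Learning Rule

Let $\langle\cdot\rangle$ denote expectation over one signal $s\sim f^*$. On the support of $f^*$, put $x_p=\lambda_p/f^*$. Then $x_p\ge p(\theta^*)$ and $\langle x_p\rangle\le1$. For $p(\theta^*)>0$, define
$$V(p)=\mathrm{KL}(f^*\|\lambda_p)=-\langle\log x_p\rangle,\qquad F_\theta(p)=\left\langle\frac{f(s|\theta)}{\lambda_p(s)}\right\rangle,$$
$$H(p)(\theta)=p(\theta)\,(F_\theta(p)-1).$$
Note that $\sum_\theta p(\theta)F_\theta(p)=1$. By Jensen's inequality,
$$F_{\theta^*}(p)=\langle1/x_p\rangle\ge e^{V(p)}\ge1.\tag{3}$$
On the convex set $\{p:p(\theta^*)\ge a\}$, where $a>0$, we have $\lambda_p\ge af^*$. Hence $H$ is Lipschitz there, and
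$$|V(p)-V(p')|\le\|\lambda_p-\lambda_{p'}\|_1/a\le\|p-p'\|_1/a.\tag{4}$$

### A. Weak Convergence Without Abandonment

We first record what the argument of [1] does establish. Part (a) follows the reasoning of [1], [3] and [10].

**Lemma 1.** *Assume (A1) and (A2).*

*(a) We have $\mathbb E\sum_{t\text{ active}}V(p^{(t)})\le N\log(1/\pi)$. In particular, $\lambda_{p^{(t)}}\to f^*$ almost surely on the event that the dish is never abandoned.*

*(b) For $0<a\le\pi$, the probability that $p^{(t)}(\theta^*)\le a$ for some $t$ is at most $(a/\pi)^{N/\kappa}$.*

*Proof.* Write $x=x_{p^{(t)}}$. By (1) and the AM–GM inequality,
$$\frac{p^{(t+1)}(\theta^*)}{p^{(t)}(\theta^*)}\ge\prod_{i=1}^{k_t}x(s_i)^{-1/N}.\tag{5}$$
The conditional mean of the increment of $\log p^{(t)}(\theta^*)$ is therefore at least $k_tV(p^{(t)})/N$. Summing over $t$ gives the bound in (a), and Pinsker's inequality gives the convergence.

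For each group $I$ in (A2), AM–GM gives
$$\prod_{i\in I}x(s_i)^{1/\kappa}\le1+\frac1\kappa\sum_{i\in I}(x(s_i)-1),$$
and the right side has conditional mean at most 1. The groups are independent, so by (5) the process $p^{(t)}(\theta^*)^{-N/\kappa}$ is a nonnegative supermartingale. The maximal inequality proves (b). ∎

### B. The Mean Recursion

For steps $\gamma_t\in[0,1]$, the *mean recursion* and its *clock* are
$$r^{(t+1)}=r^{(t)}+\gamma_tH(r^{(t)}),\qquad\tau_t=\sum_{j<t}\gamma_j.\tag{6}$$
With $\gamma_t=k_t/N$, one step of (6) is the conditional mean of (1). With $\gamma_t=1$, it is the EM iteration for mixture weights, applied to the distribution $f^*$. The next lemma collects its standard monotonicity properties [12], [13].

**Lemma 2.** *If $r^{(0)}(\theta^*)>0$, then $r^{(t)}(\theta^*)$ is nondecreasing, $V(r^{(t)})$ is nonincreasing, and $\tau_tV(r^{(t)})\le\log(1/r^{(0)}(\theta^*))$.*

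*Proof.* Let $r'=r+H(r)$. The ratio $\lambda_{r'}(s)/\lambda_r(s)$ is the mean of $F_\theta(r)$ under the posterior given $s$. Jensen's inequality yields
$$V(r)-V(r')\ge\sum_\theta r(\theta)F_\theta(r)\log F_\theta(r)=\mathrm{KL}(r'\|r)\ge0.$$
Since $V$ is convex, a shorter step does not increase it either. By (3), step $t$ increases the logarithm of the weight of $\theta^*$ by
$$\log\big(1-\gamma_t+\gamma_tF_{\theta^*}(r^{(t)})\big)\ge\gamma_tV(r^{(t)})\ge0.$$
Summing and using the monotonicity of $V$ proves the last claim. ∎

Fix $T>0$. The *window* started at slot $t_0$ consists of the slots $t\ge t_0$ whose clock $\sum_{j=t_0}^{t-1}k_j/N$ is at most $T+1$. If all its slots are active, the window contains a slot with clock in $[T,T+1]$. We say that the window *tracks within $\rho$* if $\|p^{(t)}-r^{(t)}\|_1\le\rho$ throughout. Here $r$ is the mean recursion started from $p^{(t_0)}$ with the realized steps $k_t/N$.

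**Lemma 3.** *Assume (A1) and (A2), and fix $a,\rho,T>0$. Given any past with $p^{(t_0)}(\theta^*)\ge a$, the window started at $t_0$ tracks within $\rho$ with probability at least $1-Ce^{-cN}$.*

*Proof.* Take $t_0=0$ and write $p^{(t+1)}=p^{(t)}+\gamma_tH(p^{(t)})+\xi_{t+1}$. Given the past, each coordinate of $\xi_{t+1}$ is a sum of independent centered terms, one per group. The term of group $I$ ranges over an interval of length at most $|I|/N$. These squared lengths sum to at most $\kappa\gamma_t/N$.

Put $S_t=\sum_{j\le t}\xi_j$. By Hoeffding's lemma, $\exp(wS_t(\theta)-w^2\kappa\tau_t/(8N))$ is a supermartingale for every real $w$. Thus, for $h>0$, we have $\|S_t\|_1\le|\Theta|h$ throughout the window, except with probability at most
$$2|\Theta|\exp\left(-\frac{2Nh^2}{\kappa(T+1)}\right).$$
Let $\Lambda$ be a Lipschitz constant of $H$ on $\{p(\theta^*)\ge a/2\}$. As long as the earlier beliefs lie in this set, the discrete Gronwall inequality gives
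$$\|p^{(t)}-r^{(t)}\|_1\le|\Theta|he^{\Lambda(T+1)}.$$
Choose $h$ so that the right side is at most $\min(\rho,a/2)$. Since $r^{(t)}(\theta^*)\ge a$, induction shows that the beliefs do remain in the set. ∎

## IV. Dishes with a Large Margin

In this section, we bound how far the mean recursion can move from the prior. We then turn that bound into a guarantee over the infinite horizon.

### A. Excursions of the Mean Recursion

The key step compares the growth rate of the true state with the average growth rate under any belief that forecasts at least as well as the current one.

**Lemma 4.** *Let $p(\theta^*)>0$ and $a=1/p(\theta^*)$. If $V(r)\le V(p)$, then*
$$\sum_\theta r(\theta)F_\theta(p)-1\le(1+a)\big(F_{\theta^*}(p)-1\big).$$

*Proof.* For $y\ge1/a$, let
$$\varphi(y)=a\log\frac{(1+a)y-1}{a}+(1+a)\Big(\frac1y-1\Big).$$
Then $\varphi(1)=0$ and
$$\varphi'(y)=\frac{(1+a)(ay-1)(y-1)}{y^2\,((1+a)y-1)}.$$
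So $\varphi$ decreases on $[1/a,1]$ and increases afterwards, which shows $\varphi\ge0$.

For $x>0$, put $Z=x((1+a)y-1)/(ay)$. From $\varphi\ge0$ and $\log Z\le Z-1$, we obtain
$$a\log\frac xy-(1+a)\Big(\frac1y-1\Big)\le a\log Z\le(1+a)x-\frac xy-a.$$
Rearranging,
$$\frac xy-1\le(1+a)\Big(\frac1y-1\Big)+(1+a)(x-1)+a\log\frac yx.$$
Substitute $x=x_r(s)$ and $y=x_p(s)\ge1/a$, and average over $s\sim f^*$. The left side becomes $\sum_\theta r(\theta)F_\theta(p)-1$, and the first term on the right becomes $(1+a)(F_{\theta^*}(p)-1)$. The other two averages are nonpositive, because $\langle x_r\rangle\le1$ and $\langle\log(x_p/x_r)\rangle=V(r)-V(p)\le0$. ∎

**Theorem 1.** *Start the mean recursion (6) with $r^{(0)}(\theta^*)=\pi>0$. For all steps $\gamma_t\in[0,1]$ and all $t$,*
$$\mathrm{KL}(r^{(t)}\|r^{(0)})\le\Psi(\pi)=\frac1\pi-1+\log\frac1\pi.$$

*Proof.* Let $\pi_j=r^{(j)}(\theta^*)$, so that $\gamma_j(F_{\theta^*}(r^{(j)})-1)=\pi_{j+1}/\pi_j-1$. By Lemma 2, $V(r^{(t)})\le V(r^{(j)})$ for $j<t$. Jensen's inequality followed by Lemma 4 gives
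$$\begin{aligned}
\mathrm{KL}(r^{(t)}\|r^{(0)})&=\sum_{j<t}\sum_\theta r^{(t)}(\theta)\log\big[1+\gamma_j(F_\theta(r^{(j)})-1)\big]\\
&\le\sum_{j<t}\log\left[1+\Big(1+\frac1{\pi_j}\Big)\Big(\frac{\pi_{j+1}}{\pi_j}-1\Big)\right]\\
&=\sum_{j<t}\left[\log\frac{\pi_{j+1}}{\pi_j}+\log\Big(1+\frac1{\pi_j}-\frac1{\pi_{j+1}}\Big)\right]\\
&\le\log\frac{\pi_t}{\pi}+\frac1\pi-\frac1{\pi_t}\le\Psi(\pi).\qquad\blacksquare
\end{aligned}$$

The bound depends neither on the signal distributions nor on the prior weights of the false states.

### B. Proof of Weak Convergence

**Theorem 2.** *Assume (A1), (A2) and $D>\Psi(\pi)$. With probability at least $1-Ce^{-cN}$, the dish is never abandoned and $\lambda_{p^{(t)}}\to f^*$.*

*Proof.* By Lemma 1(a), it suffices to bound the probability of abandonment, and we may assume $\mathcal A\ne\emptyset$. The state $\theta^*$ is good, since $\mathrm{KL}(\delta_{\theta^*}\|p^{(0)})=\log(1/\pi)<D$. By Pinsker's inequality, there is $\nu>0$ such that $V(p)\le3\nu$ implies $p\notin\mathcal A$.

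Put $T=2\log(2/\pi)/\nu$. Choose $0<\rho\le\min(1,\pi\nu/4)$ smaller than the $\ell_1$ distance between the disjoint compact sets $\mathcal A$ and $\{p:\mathrm{KL}(p\|p^{(0)})\le\Psi(\pi)\}$. Write $\lambda_t=\lambda_{p^{(t)}}$, and let $\mathbb E_t$ denote expectation given the past at slot $t$. Consider four events.

- $E_1$: $p^{(t)}(\theta^*)<\pi/2$ for some $t$.
- $E_2$: the window started at $0$ does not track within $\rho$.
- $E_3$: the window started at some active slot with $p^{(t)}(\theta^*)\ge\pi/2$ and $V(p^{(t)})>\nu$ does not track within $\rho$.
- $E_4$: $\|\lambda_{t+1}-\mathbb E_t\lambda_{t+1}\|_1>\rho$ for some $t$.

*Step 1: each event has probability at most $Ce^{-cN}$.* For $E_1$ and $E_2$, use Lemmas 1(b) and 3. For $E_3$, the expected number of eligible starting slots is at most $N\log(1/\pi)/\nu$ by Lemma 1(a). Lemma 3 and a union bound then suffice.

For $E_4$, fix $s\in Q$ and put $h=\rho/|Q|$. Given the past, $X=\lambda_{t+1}(s)-\mathbb E_t\lambda_{t+1}(s)$ is a sum of independent centered terms of absolute value at most $\kappa/N$. Its conditional variance $\sigma_t^2$ is at most $\kappa/N$, and it vanishes in inactive slots. Take $w=hN/(2\kappa)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E_t\cosh(wX)\le e^{w^2\sigma_t^2}$. By Markov's inequality, the conditional probability of $|X|\ge h$ is at most
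$$\frac{e^{w^2\sigma_t^2}-1}{\cosh(wh)-1}\le\frac{w^2e^{wh/2}}{\cosh(wh)-1}\,\sigma_t^2\le Ce^{-cN}\sigma_t^2.\tag{7}$$
Moreover, $\sigma_t^2\le\mathbb E_t(\lambda_{t+1}(s)-f^*(s))^2$. By Pinsker's inequality, this square is at most $\min(1,V(p^{(t+1)}))$. At most one active slot is followed by an inactive one, so Lemma 1(a) gives
$$\mathbb E\sum_t\sigma_t^2\le1+N\log(1/\pi).$$
Summing (7) over $t$ and $s$ bounds the probability of $E_4$.

*Step 2: outside these events, the dish is never abandoned.* By Theorem 1 and the choice of $\rho$, every slot of the first window is active. By Lemma 2 and (4), that window contains a slot with $V\le\nu/2+2\rho/\pi\le\nu$.

Now suppose $V(p^{(t)})\le\nu$. Lemma 2 gives $V(\mathbb E_tp^{(t+1)})\le\nu$. Since $E_1$ and $E_4$ fail, (4) gives $V(p^{(t+1)})\le2\nu$, so slot $t+1$ is active. If $V(p^{(t+1)})>\nu$, the window started at $t+1$ tracks within $\rho$. By Lemma 2 and (4), we have $V\le3\nu$ throughout that window. All its slots are therefore active, and one of them again has $V\le\nu$. Induction completes the proof. ∎

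**Corollary 1.** *Assume (A1) and (A2). Suppose the dish has $G\ge2$ good states and $D\ge G+\log G$. Then the conclusion of Theorem 2 holds when $\theta^*$ is a good state of largest prior probability.*

*Proof.* We have $\varepsilon\le e^{-D}\le e^{-G}/G$ and $\pi\ge(1-\varepsilon)/G$. Hence
$$\Psi(\pi)\le G+\log G-1+\frac{(G+1)\varepsilon}{1-\varepsilon}<G+\log G.\qquad\blacksquare$$

## V. A Dish Abandoned in Every State

In this section, we show that the margin in Corollary 1 cannot be reduced by any constant factor. The idea is to give each good state a bad twin that exaggerates the signals peculiar to it. While the forecast underestimates those signals, the twin grows up to about $G$ times as fast as the true state.

### A. Construction

Fix $0<\delta<1/6$. Let $G$ be large and put $\ell=\log G$. Throughout, $o(1)$ refers to $G\to\infty$ with $\delta$ fixed.

The states are $g_1,\dots,g_G$ and $b_1,\dots,b_G$, with prior
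$$p^{(0)}(g_i)=\frac{1-\varepsilon}{G},\qquad p^{(0)}(b_i)=\frac\varepsilon G,\qquad\varepsilon=e^{-(1-3\delta)G}.$$
There are $3G$ signals $\mathsf a_j,\mathsf c_j,\mathsf e_j$, to which numerical qualities are assigned in Section V-C. Their probabilities in state $g_i$ are as follows.

| | $\mathsf a_j$ | $\mathsf c_j$ | $\mathsf e_j$ |
|---|---|---|---|
| $j=i$ | $G^{-3}$ | $1/(G\ell^2)$ | $0$ |
| $j\ne i$ | $0$ | $1/(G\ell^3)$ | $w$ |

Here $w=(1+o(1))/G$ makes the total equal to 1. Let
$$\alpha=\frac{1-2\delta}G,\qquad\beta=\frac\delta G,\qquad\zeta=\alpha+\beta=\frac{1-\delta}G.$$
The twin $b_i$ has the signal law
$$f(s|b_i)=(1-\zeta)f(s|g_i)+\alpha\mathbf 1\{s=\mathsf a_i\}+\beta\mathbf 1\{s=\mathsf c_i\}.\tag{8}$$

### B. Takeover by the Bad Twin

We first study the flow $dp/d\tau=H(p)$ started at $p^{(0)}$. By (3), it stays in $\{p(\theta^*)\ge p^{(0)}(\theta^*)\}$, where $H$ is Lipschitz. It therefore exists for all time and is unique.

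**Lemma 5.** *If $G$ is sufficiently large and the true state is some $g_i$, the flow reaches a belief with $p(B)\ge1-\delta$, where $B=\{b_1,\dots,b_G\}$.*

*Proof.* By symmetry, let the true state be $g_1$. Within this proof, $\pi$ denotes its current weight:
$$\pi=p(g_1),\quad y=p(b_1),\quad z=\sum_{j\ne1}p(g_j),\quad v=\sum_{j\ne1}p(b_j).$$
By uniqueness, $z$ and $v$ are each spread equally over the indices $j\ne1$. Also $\pi\ge1/(2G)$ at all times.

*Step 1: the forecast.* Put $m_j=p(g_j)+(1-\zeta)p(b_j)$, so that $\sum_jm_j=1-\zeta(y+v)$. Write $x=x_p$. From (8),
$$x(\mathsf a_1)=m_1+\alpha G^3y,\qquad x(\mathsf c_1)=m_1+\frac1\ell\sum_{j\ne1}m_j+\delta\ell^2y.$$
Consequently,
$$\pi\le x(\mathsf a_1)\le\pi+2G^2y,\qquad\frac{1-\zeta}\ell\le x(\mathsf c_1)\le\pi+y+\frac1\ell+\delta\ell^2y.\tag{9}$$
For $j\ne1$, we have $x(\mathsf c_j)\ge\sum_im_i\ge1-\zeta$ and $x(\mathsf e_j)=\sum_im_i-m_j$. Thus, on $R=\{\mathsf c_j,\mathsf e_j:j\ne1\}$,
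$$x\ge1-\frac{(y+v)+(z+v)}{G-1}\ge1-\frac{1+v}{G-1}.\tag{10}$$

*Step 2: the growth rates.* The support of $f^*$ is $R\cup\{\mathsf a_1,\mathsf c_1\}$. Whenever $v\le\varepsilon$, (9) and (10) give
$$F_{g_1}=\langle1/x\rangle\le\frac2{G^2}+\frac1{(1-\zeta)G\ell}+\Big(1-\frac{1+\varepsilon}{G-1}\Big)^{-1}=1+\frac{1+o(1)}G.\tag{11}$$
For a lower bound, note that $f^*(R)=1-o(1/G)$ and
$$1-\lambda_p(R)\ge\lambda_p(\mathsf e_1)+\lambda_p(\mathsf a_1)+\lambda_p(\mathsf c_1)\ge w(1-\zeta)(z+v)+\zeta y.$$
By Cauchy–Schwarz,
$$F_{g_1}\ge\frac{f^*(R)^2}{\lambda_p(R)}\ge1+\frac{z+v+(1-\delta)y-o(1)}G.$$
By (8), $F_{b_1}=(1-\zeta)F_{g_1}+\alpha/x(\mathsf a_1)+\beta/x(\mathsf c_1)$. Since $\pi+y+z+v=1$, it follows that
$$F_{b_1}-1\ge\frac{\delta z-\pi-o(1)}G+\frac\alpha{x(\mathsf a_1)}+\frac\beta{x(\mathsf c_1)}.\tag{12}$$
The error terms in (11) and (12) are uniform in time.

*Step 3: the true state stays rare.* Suppose, for a contradiction, that $p(B)<1-\delta$ on $[0,G\ell/4]$. As long as $\pi\le G^{-1/2}$ in this interval, we have $z\ge\delta-G^{-1/2}$. For large $G$, (12) then gives
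$$\frac{d\log y}{d\tau}=F_{b_1}-1\ge\frac{\delta^2}{2G}+\frac\alpha{x(\mathsf a_1)}+\frac\beta{x(\mathsf c_1)}.\tag{13}$$

During this time $v$ does not increase. Indeed, for $j\ne1$,
$$F_{b_j}=(1-\zeta)F_{g_j}+\beta/x(\mathsf c_j)\le(1-\zeta)F_{g_j}+\zeta.$$
If $F_{b_j}>1$, then also $F_{g_j}>1$, and by symmetry both hold for all $j\ne1$. Together with $F_{g_1}\ge1$ and $F_{b_1}>1$, this contradicts $\sum_\theta p(\theta)F_\theta=1$.

So $v\le\varepsilon$, and (11) yields
$$\pi(\tau)\le G^{-1}e^{(1+o(1))\tau/G}\le G^{-3/4+o(1)}.\tag{14}$$
By continuity, $\pi$ never reaches $G^{-1/2}$ on $[0,G\ell/4]$. Hence (13) and (14) hold on the whole interval, and $y$ is increasing there.

*Step 4: the twin takes over.* We use each term of (13) in turn.

- While $y\le G^{-4}$, (9) gives $x(\mathsf a_1)\le(1+o(1))\pi$. If this lasted until time $G\log(1/\delta)$, then by (14) the increase of $\log y$ would be at least
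$$(1-o(1))(1-2\delta)\int_0^{G\log(1/\delta)}e^{-\tau/G}d\tau=(1-3\delta+2\delta^2-o(1))G.$$
This exceeds $\log(1/y(0))=(1-3\delta)G+\ell$, which is impossible. So $y$ passes $G^{-4}$ by that time.

- While $y\le\ell^{-3}$, (9) gives $x(\mathsf c_1)\le2/\ell$. Then $\log y$ grows at rate at least $\delta\ell/(2G)$, and $y$ passes $\ell^{-3}$ within a further time $8G/\delta$.

- Afterwards, $\log y$ grows at rate at least $\delta^2/(2G)$. So $y$ reaches $1-\delta$ within a further time $6G(\log\ell)/\delta^2$.

For large $G$, these three times sum to less than $G\ell/4$. This contradicts $y\le p(B)<1-\delta$. ∎

### C. The Foregone Conclusion

**Theorem 3.** *For every $\eta\in(0,1)$ and all sufficiently large $G$, there is a dish with $G$ equally likely good states, $G$ bad states and $3G+1$ qualities, with $u(q,1)=q$ and all $f(q|\theta)>0$, that has the following properties.*

*(a) The dish is bad with prior probability at most $e^{-(1-\eta)G}$, and its margin is at least $(1-\eta)G$.*

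*(b) Every $p\in\mathcal A$ has $p(B)\ge1-\eta$.*

*(c) Under (A1) and (A2), in every state, the dish is abandoned within $CN$ slots with probability at least $1-Ce^{-cN}$.*

*Proof.* Use the construction with $\delta=\eta/6$, and fix $G$ large enough for Lemma 5.

*Step 1: qualities.* A signal of type $\mathsf a$ has probability $P_g=G^{-3}$ in each $g_i$, and $P_b=(1-\zeta)G^{-3}+\alpha>P_g$ in each $b_i$. Put $\bar P=P_g+(1-2\delta)(P_b-P_g)$. Provisionally assign quality $1-1/\bar P$ to each $\mathsf a_j$ and quality 1 to the other signals. The expected quality under belief $p$ is then
$$U_0(p)=K\,(1-2\delta-p(B)),\qquad K=(P_b-P_g)/\bar P>0.\tag{15}$$

*Step 2: dilution.* We modify the dish so that the flow approximates the mean recursion even when all customers request it. For small $\omega>0$, let $f_\omega(\cdot|\theta)$ be the mixture of $f(\cdot|\theta)$ and the uniform law on the $3G$ signals, with weights $1-\omega$ and $\omega$. In every state, the final dish emits a new signal of quality 0 with probability $1-\omega$. Otherwise it draws from $f_\omega(\cdot|\theta)$. Move each provisional quality by at most $\omega$, so that all $3G+1$ qualities are distinct.

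As $\omega\to0$, we have $U/\omega\to U_0$ uniformly. For small $\omega$, (15) shows that $U(\delta_{g_i})>0>U(\delta_{b_i})$ and that $p(B)\ge1-3\delta$ on $\mathcal A$. This proves (b). By (2),
$$D\ge(1-3\delta)^2G-\log2\ge(1-6\delta)G$$
for large $G$. Together with the definition of $\varepsilon$, this proves (a).

*Step 3: the mean recursion enters $\mathcal A$.* We claim that, for small $\omega$, every true state admits $T,h>0$ such that
$$U(r^{(t)})\le-h\quad\text{whenever }\tau_t\in[T,T+1],\tag{16}$$
for every mean recursion of the final dish started at $p^{(0)}$. For a bad state, this follows from Lemma 2 and Pinsker's inequality, by taking $T$ large.

For a good state, let $H_0$ and $H_\omega$ be the vector fields of $f$ and $f_\omega$. The new signal has the same probability in all states, so the final dish has vector field $\omega H_\omega$. On $\{p(\theta^*)\ge p^{(0)}(\theta^*)\}$, we have $H_\omega\to H_0$ uniformly. Indeed, each field is the mean posterior minus $p$. The posteriors converge uniformly for signals in the original support of $f^*$, and the other signals have total probability at most $\omega$.

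The mean recursion is thus an Euler scheme for the Lipschitz field $H_0$, with steps $\omega\gamma_t\le\omega$ and an error in the field that tends to zero. Let $\sigma$ be a time at which the flow of Lemma 5 has $p(B)\ge1-\delta$, and set $T=\sigma/\omega$. By Gronwall's inequality, $r^{(t)}\to p(\sigma)$ as $\omega\to0$, uniformly over all step sequences and all $t$ with $\tau_t\in[T,T+1]$. Since $U_0(p(\sigma))\le-K\delta$, claim (16) holds with $h=\omega K\delta/2$ for small $\omega$. Fix such an $\omega$.

*Step 4: the belief follows.* Apply Lemma 3 at $t_0=0$, with $\rho$ so small that $\|p-r\|_1\le\rho$ implies $|U(p)-U(r)|<h$. Suppose the window tracks within $\rho$. If all its slots were active, one would have clock in $[T,T+1]$. By (16), that slot would have $U(p^{(t)})<0$, a contradiction. So the dish is abandoned within the window. Each active slot advances the clock by at least $1/N$, so this happens by slot $N(T+1)$. ∎

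Theorem 3 restricts only $u(\cdot,1)$, so the congestion may be mild or severe as long as (A2) holds. The theorem also shows that Theorems 1 and 2 are asymptotically sharp. In each good state of its dish, $\Psi(\pi)=(1+o(1))G$. By (16), the mean recursion reaches divergence at least $(1-\eta)G$ from the prior, and this includes the undamped EM iteration.

## VI. Examples and Comparison

### A. Dishes with Few States

With one good state and one bad state, $\mathcal A$ has the form $\{p(\text{good})\le a\}$. If the first slot is active and the good state is true, Lemma 1(b) makes abandonment exponentially unlikely in $N$. Three states already allow the opposite, as the following example shows.

| State | Prior | $q=-120$ | $q=-1$ | $q=162$ | Mean quality |
|---|---|---|---|---|---|
| $g$ | $16/49$ | $1/4$ | $1/2$ | $1/4$ | $10$ |
| $b$ | $1/49$ | $1$ | $0$ | $0$ | $-120$ |
| $b'$ | $32/49$ | $0$ | $1$ | $0$ | $-1$ |

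Take independent signals and $u(q,n)=q-(1-1/n)/10$. The prior mean quality is $8/49>1/10$, so everybody requests the dish in the first slot. The three qualities give the posteriors $(4/5,1/5,0)$, $(1/5,0,4/5)$ and $(1,0,0)$.

In state $g$, the averaged belief tends to $(11,1,8)/20$ as $N\to\infty$, and there $U=-9/10$. The good dish is therefore abandoned after one slot with probability tending to one. In the other two states, it is abandoned almost surely by Lemma 1(a).

This effect cannot appear in the simulations of [1] with unit utility coefficient. There $u(q,1)=10q-1$ is positive for every quality, so $\mathcal A$ is empty.

### B. Comparison with Other Learning Rules

Myopia alone does not explain Theorem 3. Consider Bayesian updating on all signals under their joint law, and geometric averaging,
$$p^{(t+1)}(\theta)\propto p^{(t)}(\theta)\prod_{i=1}^{k_t}f(s_i|\theta)^{1/N}.$$
A standard martingale argument applies to both.

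**Proposition 1.** *Assume (A1) and (A2). Under either rule, for every $N$ and in every good state, the dish of Theorem 3 is abandoned with probability at most $2Ge^{-(1-\eta)G}/(1-\eta)$.*

*Proof.* Each slot multiplies $p(\theta)/p(\theta^*)$ by a factor of conditional mean at most 1. For Bayesian updating, the factor is a likelihood ratio. For geometric averaging, AM–GM bounds it by $1+\frac1N\sum_i(f(s_i|\theta)/f^*(s_i)-1)$. Thus $p^{(t)}(B)/p^{(t)}(\theta^*)$ is a nonnegative supermartingale that starts at $\varepsilon/\pi\le2G\varepsilon$. By Theorem 3(b), abandonment requires it to reach $1-\eta$. The maximal inequality gives the bound. ∎

## VII. Conclusion

We studied when arithmetic belief averaging leads identical myopic customers without budget constraint to give up a dish regardless of its state. Under (A1) and (A2), as $N\to\infty$, this can happen with $G$ good states at margin $(1-o(1))G$. For $G\ge2$, it cannot happen at margin $G+\log G$ or above. The weak convergence claimed in [1] holds on the event that requests never stop, but that event can be exponentially unlikely in every state, even for a dish that is almost certain to be good.

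The construction is a worst case, and our proof requires $N$ to be very large compared with $G$. We have not determined the smallest population for which the effect occurs, the lower-order term of the threshold, or the threshold under a budget constraint.
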